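# Tight Occam Bounds for Synthesis Through Unification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthesis through unification (STUN) builds a conditional program by finding terms and then joining them with conditions. Ji, Xia, Xiong and Hu proved that their STUN solver *PolyGen* turns an $(\alpha,\beta)$-Occam solver for terms into an Occam solver for conditional programs, with exponents close to $(8\alpha+8,8\beta)$, provided that $\beta<1/8$. We remove the restriction on $\beta$ and determine the best possible exponents. If the term solver may consult the conditions, the exponents $(\alpha,\beta)$ can be kept unchanged. If it sees only the examples and the solver for terms, as in *PolyGen*, the achievable exponents are described, up to the boundary, by four linear inequalities. They include $(\alpha+1,\beta')$ for every $\beta<\beta'<1$. On conditional linear integer arithmetic, the guaranteed number of examples for a target of size $s$ falls from about $s^{16}$ to $O(s)$ in the first setting and to about $s^2$ in the second.

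## 1 Introduction

A programming-by-example (PBE) solver receives input-output examples and returns a program that agrees with them. The program is useful only if it also works on unseen inputs. Occam learning [3] guarantees this by bounding the size of the program. A solver is $(a,b)$-Occam if, given $n$ examples of a target of size $s$, it returns a program of size $O(s^an^b)$. Such a solver generalizes from $O(s^{a/(1-b)})$ random examples. We call $a/(1-b)$ its *sample exponent*.

Ji et al. [7] brought this guarantee to synthesis through unification (STUN) [1, 2]. A STUN solver has a *term solver*, which finds terms that together cover the examples, and a *unifier*, which joins them with `if-then-else`. Their solver *PolyGen* obtains its terms from a black-box *domain solver*. Their main theorem states that if the domain solver is $(\alpha,\beta)$-Occam with $\beta<1/8$, then *PolyGen* is $(8(\alpha'+1),8\beta')$-Occam for all $\alpha'>\alpha$ and $\beta<\beta'<1/8$ [7, Theorem 7.9].

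This guarantee is much weaker than that of the domain solver. An optimal domain solver has sample exponent $1$, while the theorem gives $16$. For $\beta\ge1/8$ it gives nothing.

In this paper, we determine how much of the loss is necessary. The term solver of *PolyGen* is *blind*: it uses the examples and the domain solver, and never looks at a condition. Put
$$\rho=\frac{\alpha}{1-\beta},\qquad \mu=\frac{1-\beta}{2-\beta},$$
and let $\mathcal R$ be the set of pairs $(a,b)$ with $0\le b<1$ that satisfy
$$
\begin{aligned}
a&\ge\alpha, &&\text{(R1)}\\
a+\rho b&\ge\rho+\mu, &&\text{(R2)}\\
a+2\rho b&\ge\rho+1, &&\text{(R3)}\\
a+(3-\alpha-\beta)b&\ge2\quad\text{if }\alpha+\beta<2. &&\text{(R4)}
\end{aligned}
$$
We prove that STUN with a blind Occam term solver achieves every pair in the interior of $\mathcal R$ and no pair outside $\mathcal R$. Without blindness, a simple search loses nothing. The table lists the infima of the resulting sample exponents.

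| Domain solver $(\alpha,\beta)$ | *PolyGen* [7] | Blind (Theorem 7.4) | Not blind (Theorem 7.3) |
|---|---|---|---|
| $(1,0)$ | $16$ | $2$ | $1$ |
| $(2,0)$ | $24$ | $8/3$ | $2$ |
| $(1,1/2)$ | no guarantee | $5/2$ | $2$ |
| general | $8(\alpha+1)/(1-8\beta)$ if $\beta<1/8$ | at most $\rho+1$ | $\rho$ |

Our contributions are as follows.

- We prove unconditional lower bounds on the Occam exponents of STUN, and on the number of calls that a blind term solver makes to the domain solver (Section 5).
- We design a blind term solver and a unifier that match the bounds on the exponents. The number of calls is optimal up to logarithmic factors in its exponent (Sections 6 and 7).
- We give a STUN solver that is not blind and preserves $(\alpha,\beta)$ exactly (Section 7). We apply both solvers to conditional linear integer arithmetic, or CLIA (Section 8).

## 2 Related Work

**Generalizability of PBE solvers.** The closest work is that of Ji et al. [7], and we know of no later improvement of their exponents. We use their definitions and two of their ideas. One is to find a term by calling the domain solver on small random sets of examples. The other is to simulate a target term by a chain of equality tests against the terms found. *SynGuar* [12] takes a different route and derives a sufficient number of examples from the size of the hypothesis space. When terms can be enumerated, exhaustive search is already $(1,0)$-Occam [7, Theorem 4.7]. The question in [7] and here is what can be guaranteed when the terms must come from a domain solver.

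**Learning decision trees.** A polynomial-time Occam unifier for all domains would imply $\mathsf{NP}=\mathsf{RP}$ [6, 7]. Our solvers, like *PolyGen*, take exponential time in the worst case. Our unifier recurses over root-to-leaf paths, a technique used by Mehta and Raghavan [9]. Blanc et al. [11] run a black-box learner at the leaves of such a recursion, and Theorem 7.3 is a direct adaptation of that method. Our main technical contribution concerns the blind case.

**Covering under uncertainty.** We use the greedy algorithm for weighted set cover [4]. A blind term solver must commit to its terms before it learns which sets of examples they will have to cover. Universal set cover [8, 5] poses a similar difficulty, and the square-root balance in Section 3 is familiar from it. One of our lower bounds uses graphs of low-degree polynomials, a standard family of sets with small intersections [10, 8].

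## 3 Motivating Example and Approach Overview

Arrange $k^2$ examples in a square grid. For each row and each column, let there be one small term that is correct exactly there. Suppose that distinct terms agree only where both are correct. The conditions are row tests and equalities between terms. The target tests the rows in turn, so it has $k$ leaves.

To a blind term solver, the rows and the columns are equally good covers. Suppose that it returns the columns. The unifier must then separate all examples within each row. An equality between distinct terms holds on at most one example, so $k(k-1)$ tests are needed. A smallest cover can therefore lead to a large program.

Here the remedy is to return both rows and columns. In general there are too many possible targets to return the terms of all of them. We instead return a set in which *every* small term has a cheap substitute.

Fix a threshold $x$, and keep collecting small terms that cover about $x$ new examples. The process stops after $O(n/x)$ terms. At that point every small term, collected or not, covers fewer than $x$ of the remaining examples, and these can be handled one at a time. Thus every small term has a substitute made of $O(n/x+x)$ terms.

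Our term solver builds such a list for each size and threshold, together with one ordinary cover. Each leaf of the target can then use the combination that is cheapest for its size. Balancing these choices gives (R1)–(R4).

## 4 Occam Learning

### 4.1 Preliminaries: Programming by Example

A *domain* consists of a space of programs given by a context-free grammar, an input space, and a semantics. A *task* $T$ is a set of $n\ge1$ examples labeled by a target program $p^*$. A program *covers* an example if it returns the required output. A PBE solver returns a program covering $T$.

As in [7], the size of a program is the number of rules in its derivation multiplied by $\lceil\log_2N\rceil$, where $N$ is the number of rules in the grammar. At most $2^z$ programs have size at most $z$ [7, Lemma 4.5]. Throughout,
$$s=\operatorname{size}(p^*),\qquad \ell=1+\ln n.$$

### 4.2 Occam Solvers

**Definition 4.1** ([7]). Let $a\ge1$ and $0\le b<1$. A PBE solver is *$(a,b)$-Occam* on a family of domains if there are $c,\gamma>0$ such that, for every domain, target, task and $\epsilon\in(0,1/2)$, its output $p$ satisfies
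$$\Pr\big[\operatorname{size}(p)>c\,s^an^b\ln^\gamma(1/\epsilon)\big]\le\epsilon.$$

For fixed accuracy and confidence, such a solver needs $O(s^{a/(1-b)})$ independent examples, whatever their distribution ([3]; [7, Theorem 4.6]). We use this fact only to interpret our bounds.

## 5 Synthesis Through Unification

### 5.1 Preliminaries: Term Solvers and Unifiers

A *conditional domain* has a term space $\mathbb P_t$ and a condition space $\mathbb P_c$. Its programs are `if-then-else` trees with conditions at the internal nodes and terms at the leaves. Each internal node uses one grammar rule in addition to its three parts.

**Definition 5.1.** A family of conditional domains is *if-closed* if there is a constant $c_=$ with the following property. For all terms $t,q$, some condition $[t=q]$ of size at most $c_=(\operatorname{size}(t)+\operatorname{size}(q))$ holds exactly where $t$ and $q$ agree.

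The size bound is absent from the definition in [7], but it is used there in the proof of Theorem 5.7. It holds whenever the grammar has an equality operator.

A *term solver* returns a set $P\subseteq\mathbb P_t$ such that each example is covered by some member. It is an *Occam term solver* if $\operatorname{tsize}(P)=\sum_{q\in P}\operatorname{size}(q)$ satisfies the bound of Definition 4.1 for some exponents. A *unifier* returns a program that covers $T$ and has all its leaves in $P$. It may use any conditions in $\mathbb P_c$.

The *domain solver* $\mathcal S_t$ is an $(\alpha,\beta)$-Occam solver for the term spaces of the family. It returns $\bot$ when no term covers its input. Taking $\epsilon=1/4$ in Definition 4.1 gives a constant $c_0\ge1$ with the following property.

> **(D)** If a term of size at most $\sigma$ covers a set of $m\ge1$ examples, then with probability at least $3/4$, $\mathcal S_t$ returns a term of size at most $c_0\sigma^\alpha m^\beta$ that covers this set.

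Our algorithms may depend on $\alpha,\beta,c_0$. Hidden constants may also depend on $c_=$ and on the desired exponents. A call to $\mathcal S_t$ counts as one step, as does evaluating a term or condition on one example.

**Definition 5.2.** A term solver is *blind* if it accesses the domain only through $T$ and through calls to $\mathcal S_t$ on subsets of $T$. It may read and run the returned terms, and its output must consist of such terms.

### 5.2 Limits on the Generalizability Guarantees of STUN

The next theorem places no limit on running time. In parts (2) and (3), the Occam exponents of the term solver are arbitrary. All proofs are in Appendix A.

**Theorem 5.3.** *For all $\alpha\ge1$ and $0\le\beta<1$, there are an if-closed family and a deterministic $(\alpha,\beta)$-Occam domain solver for it such that the following hold.*

1. *If an $(a,b)$-Occam solver takes all its leaves from answers of $\mathcal S_t$ on subsets of $T$, then $a\ge\alpha$ and $a/(1-b)\ge\rho$.*
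2. *If a blind Occam term solver and a unifier form an $(a,b)$-Occam solver, then $(a,b)\in\mathcal R$.*
3. *For every blind Occam term solver, there are tasks with arbitrarily large $s$ and $\ell=O(\log^2s)$ on which it makes at least $2^{s^\rho/\log^{O(1)}s}$ calls with probability at least $1/2$.*

*All conclusions except (R2) also hold for a family whose conditions are closed under `and`, `or` and `not`.*

Inequality (R2) follows from (R1) and (R3) when $\beta=0$, and from (R3) when $b\le1/(\rho+\alpha)$. In these cases Boolean connectives do not enlarge the region.

## 6 Term Solver

### 6.1 Overview

Fix $(a,b)$ in the interior of $\mathcal R$, so that $a>1$. Choose $0<b_0<b$ with $(a,b_0)\in\mathcal R$, and put
$$K=\left\lceil\frac{\rho}{\min(a-1,b_0)}\right\rceil,\qquad B(\sigma,x)=\min(\sigma^\alpha x^\beta,\sigma^\rho),\qquad M(\sigma)=\left\lceil(4c_0\sigma^\alpha)^{1/(1-\beta)}\right\rceil.$$
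Note that $\alpha+\beta\rho=\rho$, and that $B(\sigma,x)/\sigma$ is nondecreasing in both arguments.

The basic step looks for a term that covers many examples of a set $R$. We call $\sigma$ its *level* and the positive integer $x$ its *threshold*.

```
Find(R, σ, x, δ):
  if x > |R|: return ⊥
  m ← min(x, M(σ))
  repeat ⌈2 (e|R|/x)^m ln(1/δ)⌉ times:
    q ← S_t(a uniformly random m-element subset of R)
    if q ≠ ⊥, size(q) ≤ c0 σ^α m^β, and q covers at least x/2 examples of R:
      return q
  return ⊥
```

**Lemma 6.1.** *Every term returned by `Find` has size $O(B(\sigma,x))$. If some term of size at most $\sigma$ covers at least $x$ examples of $R$, then `Find` returns $\bot$ with probability at most $\delta$.*

### 6.2 Algorithm

The term solver $\mathcal T_{\rm list}$ has two phases.

**Phase 1: the cover.** For $g=2,4,8,\dots$, run the following stage until one stage succeeds. Start with $R=T$ and $Q=\emptyset$. While $R\neq\emptyset$, perform this round:

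1. For $\sigma=1,2,4,\dots,g$, call $\mathtt{Find}(R,\sigma,\lceil\sigma|R|/(2g)\rceil,e^{-g}/n)$.
2. If all calls return $\bot$, abandon the stage.
3. Otherwise add the first returned term to $Q$, and remove from $R$ the examples it covers.

From now on, $g$ and $Q$ refer to the successful stage.

**Phase 2: the lists.** Skip this phase if $n>g^K$. Otherwise, consider each power of two $\sigma\le g^K$ and each integer $1\le x\le n$ such that $\sigma\le g$ or $x\le g$. Starting from $R=T$, repeatedly call
$$\mathtt{Find}\big(R,\sigma,x,e^{-g}/(n^2g^K)\big)$$
until it returns $\bot$. Add each returned term to a list $H(\sigma,x)$, and remove from $R$ the examples it covers.

The output $P$ is the union of $Q$ and all the lists.

### 6.3 Properties of $\mathcal T_{\rm list}$

Call $H(\sigma,x)$ *faulty* if some term of size at most $\sigma$ covers at least $x$ examples that the list leaves uncovered. We absorb all randomness into an *effective size*
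$$S=\begin{cases}\max(s,g)&\text{if no list is faulty,}\\ \max(s,g^K)&\text{otherwise.}\end{cases}$$

**Lemma 6.2.**

1. *$|Q|\le4g\ell$ and $\operatorname{tsize}(Q)=O(\ell B(g,n))$. Each list $H(\sigma,x)$ has at most $2n/x$ members.*
2. *For every $\epsilon\in(0,1/2)$, we have $S=O(s+\ln^K(1/\epsilon))$ with probability at least $1-\epsilon$.*
3. *$\mathcal T_{\rm list}$ is a blind Occam term solver with $\operatorname{tsize}(P)\le\ell g^{O(1)}$. It makes $2^{O(g^\rho\log g)}\ell^2$ calls to $\mathcal S_t$.*

For comparison, the worst-case bound on calls in [7, Section 6.3] is $n_t^k(k!)^{n_t}$, where $n_t$ reaches order $s^\rho$ and $k$ reaches order $s\ln n$.

Put
$$\Lambda=S^{a-1}n^{b_0}.$$
This is the factor by which we can afford to enlarge each leaf of the target. The inequalities defining $\mathcal R$ enter only through the following lemma.

**Lemma 6.3.**

1. *$B(S,n)\le S\Lambda$.*
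2. *If $\Lambda<S$, then $nS^{\alpha-1}\le\Lambda^{2-\beta}$.*
3. *If $\sigma\ge1$ and $\sigma\Lambda<B(S,n)$, then $x=\Lambda\sigma^{1-\alpha}$ satisfies $x\ge1$ and $(n/x)B(\sigma,x)\le\sigma\Lambda$.*

The main property of $\mathcal T_{\rm list}$ is that every small term has a cheap substitute.

**Theorem 6.4.** *For every term $t\in\mathbb P_t$ of size $\sigma\le S$, there is a set $P_t\subseteq P$ that covers all examples covered by $t$. Its members have size $O(S^\rho)$, and*
$$\sum_{q\in P_t}\big(\sigma+\operatorname{size}(q)\big)=O(\sigma\Lambda\ell).$$

## 7 Unifier

### 7.1 Overview

Both of our solvers use the search below. It is parameterized by a procedure $\mathtt{Leaf}(X,h)$ that returns either $\bot$ or a program covering $X$. We write $X_c$ for the examples of $X$ on which $c$ holds. A candidate containing $\bot$ has infinite size.

```
Tree(X, w, h):
  candidates ← { Leaf(X, h) }
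  for each condition c with size(c) < w and ∅ ≠ X_c ≠ X:
    w' ← w − size(c) − 1
    add (if c then Tree(X_c, w', h) else Tree(X \ X_c, w', h)) to candidates
  return a smallest candidate

Search(a, b):
  for h = 1, 2, 4, ...:
    p ← Tree(T, h, h)
    if size(p) ≤ h^a n^b: return p
```

The *cell* of a leaf of $p^*$ is the set of examples that reach it. The *path cost* of $p^*$ is the maximum, over its root-to-leaf paths, of $\sum_c(\operatorname{size}(c)+1)$. It is at most $s$.

**Lemma 7.1.** *$\mathtt{Tree}(T,w,h)$ calls `Leaf` at most $4^w$ times. If $w$ is at least the path cost of $p^*$, these calls include one on each nonempty cell $X$ of $p^*$. If those calls return programs $p_X$, the result covers $T$ and has size at most $s+\sum_X\operatorname{size}(p_X)$.*

### 7.2 Chain Synthesis

A *rule* for $X$ is a pair $(c,q)\in\mathbb P_c\times P$ such that $q$ covers $X_c$. Its cost is $\operatorname{size}(c)+\operatorname{size}(q)$.

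The procedure $\mathtt{Chain}(X,h)$ enumerates the rules with $\operatorname{size}(c)\le h^\rho$. If their sets $X_c$ do not cover $X$, it returns $\bot$. Otherwise, it selects rules $(c_1,q_1),\dots,(c_k,q_k)$ by greedy weighted set cover and returns
$$\texttt{if }c_1\texttt{ then }q_1\texttt{ else }\cdots\texttt{ if }c_{k-1}\texttt{ then }q_{k-1}\texttt{ else }q_k.$$

**Lemma 7.2.** *If some enumerated rules of total cost $C$ have sets $X_c$ covering $X$, then `Chain` returns a program of size at most $2\ell C$ that covers $X$.*

The unifier $\mathcal U_{\rm chain}$ is $\mathtt{Search}(a,b)$ with $\mathtt{Leaf}=\mathtt{Chain}$. It does not require Boolean connectives in the grammar.

### 7.3 Main Theorems

A term solver that may read conditions can run the search itself, with the domain solver at the leaves. The result is optimal by Theorem 5.3(1).

**Theorem 7.3.** *Let $\mathcal S_t$ be an $(\alpha,\beta)$-Occam domain solver for a family of conditional domains, with any $\beta<1$. There is an $(\alpha,\beta)$-Occam STUN solver that takes all its leaves from answers of $\mathcal S_t$ on subsets of $T$. For any fixed failure probability, it takes $2^{O(s)}n^{O(1)}$ steps.*

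For blind term solvers, we combine Theorem 6.4 with Lemmas 7.1 and 7.2. The result is optimal by Theorem 5.3(2) and (3).

**Theorem 7.4.** *Let $\mathcal S_t$ be an $(\alpha,\beta)$-Occam domain solver for an if-closed family, with any $\beta<1$. For every $(a,b)$ in the interior of $\mathcal R$, the blind Occam term solver $\mathcal T_{\rm list}$ and the unifier $\mathcal U_{\rm chain}$ form an $(a,b)$-Occam solver. In particular, this holds for*

- *$(\alpha+1,\beta')$ whenever $\beta<\beta'<1$, and*
- *$(\rho+1,\eta)$ whenever $0<\eta<1$.*

*For any fixed failure probability, the solver makes $2^{O(s^\rho\log s)}\ell^2$ calls to $\mathcal S_t$ and takes $2^{O(s^\rho\log s)}n^{O(1)}$ steps.*

## 8 Instantiation on CLIA

In CLIA, terms are linear integer expressions and conditions are Boolean combinations of comparisons. The family is if-closed, and Ji et al. give a $(1,0)$-Occam domain solver based on integer programming [7, Section 8]. For these parameters,
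$$\mathcal R=\{(a,b):a\ge1,\ a+2b\ge2,\ 0\le b<1\}.$$
For every small $\eta>0$, Theorem 7.4 gives blind solvers with exponents $(2,\eta)$ and $(1+\eta,1/2)$. Hence $O(s^{2+\eta})$ examples suffice for every $\eta>0$, compared with $O(s^{16+\eta})$ in [7]. The solver of Theorem 7.3 needs $O(s)$ examples.

These are worst-case guarantees, and we have not evaluated the solvers experimentally. Our lower bounds concern program size and calls on specially constructed domains. They limit general-purpose solvers, and they are not lower bounds on the number of examples needed for CLIA.

## 9 Conclusion

We have determined how the Occam exponents of a domain solver carry over to conditional programs. Nothing is lost if the term solver may consult the conditions. For a blind term solver, the loss is described by (R1)–(R4). We leave open which boundary points of $\mathcal R$ are achievable, and whether Boolean connectives allow (R2) to be weakened when $\beta>0$.

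## A Appendix: Proofs

### A.1 Proof of Theorem 5.3

We give five constructions. Each has a large integer parameter $r$ and possibly a random *secret*. The family consists of the resulting domains for all $r$ and all secrets. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log r$.

**Common setup.** Terms are nonempty bit strings. A term $t$ has a *zero set* $Z(t)$ of inputs. It outputs the integer $0$ on $Z(t)$ and its own string elsewhere. Thus distinct terms $t,t'$ agree exactly on $Z(t)\cap Z(t')$.

An *atom* is an equality between terms or a predicate named by a bit string. Predicates that we do not define are always false. In Construction 2 the conditions are the atoms. In the other constructions they are all Boolean combinations of atoms, so omitting Construction 2 proves the last sentence of the theorem. The grammar has a bounded number of rules, so size is proportional to length and the family is if-closed.

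Each construction lists *public* and *hidden* terms with weights $\omega(t)\ge1$. All other terms are *idle*, with empty zero set and weight $0$. The weight $\omega(p)$ of a program is the total weight of its term occurrences, including those in conditions.

The terms written $m_Y$ below always have weight at least $|Y|$, so at most $(n+1)^j$ of them have weight at most $j$. There are $2^{O(\log^2r)}$ other listed terms, and $\log n=O(\log^2r)$. For a suitable $L=O(\log^2r)$, we can therefore give the listed terms distinct strings of length $1+L\lceil\omega(t)\rceil$. The first bit distinguishes public from hidden terms, and the public strings do not depend on the secret. Defined predicates have names of length $L$. Every program satisfies $\operatorname{size}(p)\ge\omega(p)$.

The task $T$ contains all inputs and does not depend on the secret. The target has $O(r)$ nodes and weight $\Theta(r)$, so $s=\tilde O(r)$. Idle terms cover no example of $T$.

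In Constructions 1–4, the domain solver answers a nonempty $X\subseteq T$ with a covering public term of least weight, or with $\bot$ if there is none. Ties are broken lexicographically. On all other tasks it returns a smallest covering term, if one exists. For each construction we check:

> **(H)** If a hidden term $t$ covers a nonempty $X\subseteq T$, then some public term of weight at most $2\omega(t)^\alpha|X|^\beta$ covers $X$.

Property (H) makes the domain solver $(\alpha,\beta)$-Occam. Indeed, against a public target term, its answer is no larger than the target. Against a hidden one, its answer has size $O(L\,\omega(t)^\alpha|X|^\beta)=O(\operatorname{size}(t)^\alpha|X|^\beta)$.

In these four constructions, the output $P$ of a blind term solver consists of public terms and is independent of the secret. Also $n=r^{O(1)}$. So for an Occam term solver there is a constant $A$ such that $|P|\le r^A$ with probability at least $3/4$.

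For each fixed such $P$, we show that with probability $1-o(1)$ over the secret, every program covering $T$ with leaves in $P$ has weight $\tilde\Omega(r^\theta)$, where $n=\Theta(r^\nu)$. For some secret, this then happens with probability greater than $1/2$ over the solver's randomness. Definition 4.1 with $\epsilon=1/4$ and $r\to\infty$ gives
$$a+\nu b\ge\theta. \tag{1}$$

We also need a tail bound. Let $V$ contain one independent, uniformly random point from each column of a grid with $y$ rows. For a fixed set $Y$, independence gives $\mathbb E\,e^{|Y\cap V|}\le e^{(e-1)|Y|/y}$. By Markov's inequality,
$$|Y\cap V|\le 2|Y|/y+\ln^2r \tag{2}$$
except with probability $e^{-\ln^2r}$. So (2) holds simultaneously for $r^{O(1)}$ pairs $(Y,V)$ with probability $1-o(1)$.

**Construction 1: part (1) and (R1).** Let $n=1$ or $n=\lfloor r^\rho\rfloor$, and let the inputs be $[n]$. For each nonempty $Y\subseteq[n]$, a public term $m_Y$ has zero set $Y$ and weight $r^\alpha|Y|^\beta\ge|Y|$. The target is a hidden term of weight $r$ that is zero everywhere. Property (H) is immediate.

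If the leaves of a program covering $T$ are public, their zero sets cover $[n]$. Their total weight is at least $r^\alpha n^\beta$, because $z\mapsto z^\beta$ is subadditive. The two choices of $n$ give $a\ge\alpha$ and $a+\rho b\ge\rho$. This argument does not use blindness.

**Construction 2: (R2).** Put
$$\sigma=r^{1/(2-\beta)},\qquad k=\lfloor\sigma^{1-\beta}\rfloor,\qquad x=\lfloor\sigma^\rho\rfloor,\qquad y=\lfloor\sigma^\alpha\rfloor.$$
Then $k=\Theta(r^\mu)$, $k\le y$ and $k\sigma\le r$. Since $\rho+\alpha=(2-\beta)\rho$, we also have $xy\le r^\rho$ and $xy=\Theta(r^\rho)$. Let $G=[x]\times\mathbb Z_y$, and let the inputs be $G\times\{0,1\}$.

For each nonempty $Y\subseteq G$, a public term $m_Y$ has zero set $Y\times\{0,1\}$ and weight $\max(y,|Y|)$. Another public term $o$ has empty zero set and weight $1$.

The secret is a uniform function $f:[x]\to\mathbb Z_y$. For $1\le j\le k$, let $V_j$ be the graph of $f+j$. These sets are disjoint. Let $V_0$ be the rest of $G$. For $0\le j\le k$, a hidden term $t_j$ has zero set $V_j\times\{0,1\}$, and a predicate $\pi_j$ holds exactly on $V_j\times\{0\}$. The weight of $t_0$ is $r$, and the other $t_j$ have weight $\sigma$. The target returns $t_j$ if $\pi_j$ holds, and returns $o$ if no predicate holds.

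Property (H) holds because $\max(y,m)\le\sigma^\alpha m^\beta$ for $1\le m\le x$, and $\max(y,m)\le r^\alpha m^\beta$ for $1\le m\le xy$.

Let $p$ cover $T$ with leaves in $P$, and let $z\in V_j$ with $j\ge1$. The inputs $(z,0)$ and $(z,1)$ require different outputs, but every term has the same value on both. They must therefore reach different leaves. The only atom that distinguishes them is $\pi_j$, so $(z,0)$ enters the `then` branch of a node labeled $\pi_j$. Its leaf is reached only by inputs from $V_j\times\{0\}$.

Consequently, the sets $V_j\times\{0\}$ use disjoint sets of leaves. By (2), a leaf $m_Y\in P$ serves at most $(2+\ln^2r)\,\omega(m_Y)/y$ points of $V_j$. Hence
$$\omega(p)\ge\frac{kxy}{2+\ln^2r}=\tilde\Omega(r^{\rho+\mu}).$$
Since $n=\Theta(r^\rho)$, inequality (1) is (R2).

**Construction 3: (R3).** Let $x$ be a power of two with $r^\rho\le x<2r^\rho$. Put $G=\mathbb F_x^2$ and $D=\lceil\log_2r\rceil$. The inputs are $G\times\{0,1\}$, and all required outputs are $0$. The public terms are:

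- $u_f$, of weight $1$ and zero set $\operatorname{graph}(f)\times\{0,1\}$, for each polynomial $f$ of degree less than $D$;
- $m_Y$, of weight $|Y|$ and zero set $Y\times\{0,1\}$, for each nonempty $Y\subseteq G$;
- $v_i$, of weight $x$ and zero set $G\times\{i\}$, for $i=0,1$.

Fix distinct $z_1,\dots,z_r\in\mathbb F_x$. The secret is a uniform polynomial $f$ of degree less than $D$. Put $V_j=\operatorname{graph}(f+z_j)$ and $W=\bigcup_jV_j$, so that $|W|=rx$.

For $i=0,1$, a hidden term $v_i'$ has weight $r$ and zero set $(G\setminus W)\times\{i\}$. The predicate $\pi_j$ holds exactly on $V_j\times\{0,1\}$, and $\pi_0$ holds exactly on $Z(v_0')$. The target returns $u_{f+z_j}$ under $\pi_j$, returns $v_0'$ under $\pi_0$, and otherwise returns $v_1'$. Property (H) follows from $\min(m,x)\le m^\beta x^{1-\beta}\le2r^\alpha m^\beta$.

The probability that $P$ contains some $u_{f+z_j}$ is at most $r^{A+1}/x^D=o(1)$. Assume that it contains none, and let $p$ cover $T$ with leaves in $P$. Call $z\in W$ *touched* if some equality between distinct terms in $p$ holds at $(z,0)$ or $(z,1)$. One such equality touches:

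- no point, if one term is hidden or idle, or if the terms are $v_0,v_1$;
- at most $|Y|$ points, if one term is $m_Y$;
- fewer than $D$ points, if both are polynomial terms;
- at most $x$ points, if one is a polynomial term and the other is some $v_i$.

So at most $D\,\omega(p)$ points are touched.

All inputs over untouched points of $V_j$ give the same value to every atom of $p$, so they reach one leaf. If there are such inputs, this leaf is zero on both copies of a point and thus is not $v_0$ or $v_1$. If it is a polynomial term, then $V_j$ has fewer than $D$ untouched points. The leaves of the form $m_Y$ together cover at most $\omega(p)$ points. Therefore
$$rx\le D\,\omega(p)+rD+\omega(p),$$
which gives $\omega(p)=\tilde\Omega(r^{\rho+1})$. Since $n=\Theta(r^{2\rho})$, inequality (1) is (R3).

**Construction 4: (R4).** Suppose that $\alpha+\beta<2$, and put $y=\lceil r^{2-\alpha-\beta}\rceil$. The inputs are $[r]\times[y]$, and all required outputs are $0$. Each column $\{i\}\times[y]$ is the zero set of a public term $u_i$ of weight $1$. Each set $Y$ with $1\le|Y|\le r$ is the zero set of a public term $m_Y$ of weight $r^\alpha|Y|^\beta$.

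The secret is the graph $V$ of a uniform function $[r]\to[y]$. A hidden term $t$ has weight $r$ and zero set $V$. The predicate $\pi_i$ holds exactly on the part of column $i$ outside $V$. The target returns $u_i$ under $\pi_i$, and otherwise returns $t$. Property (H) is immediate.

Let $p$ cover $T$ with leaves in $P$, and suppose that the inputs in $V$ reach $k$ leaves. Then at least $k-1$ nodes have a condition that is not constant on $V$. Predicates are false on $V$ and columns are disjoint, so each of these conditions contains a term of weight at least $r$. Thus $k\le1+\omega(p)/r$.

A leaf $u_i$ covers one point of $V$. For $|Y|\le r$ we have $|Y|^{1-\beta}\le r^{1-\beta}\le r^{\alpha-1}y$, that is, $|Y|/y\le\omega(m_Y)/r$. Summing (2) over the $k$ leaves gives
$$r\le\frac{2\omega(p)}r+\Big(1+\frac{\omega(p)}r\Big)\ln^2r.$$
Hence $\omega(p)=\tilde\Omega(r^2)$. Since $n=\Theta(r^{3-\alpha-\beta})$, inequality (1) is (R4).

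**Construction 5: part (3).** Let $n=r^{\lceil\log_2r\rceil}$. The inputs are $[n]$, and all required outputs are $0$. For $1\le|Y|\le r^\rho$, a public term $m_Y$ has zero set $Y$ and weight $|Y|$. The secret is a uniform two-coloring of $[n]$. The color classes are the zero sets of two hidden terms of weight $r$. The target chooses between them using a predicate for the color.

On a subset of $T$ with input set $Y$, the domain solver returns $m_Y$ if $|Y|\le r^\rho$. For larger $Y$, it returns the appropriate hidden term if $Y$ is monochromatic, and $\bot$ otherwise. On other tasks it returns a smallest covering term, if one exists. It is $(\alpha,\beta)$-Occam because $|Y|\le r^\alpha|Y|^\beta$ for $|Y|\le r^\rho$.

Since $n$ is superpolynomial in $s$, an Occam term solver has $\operatorname{tsize}(P)<n$ with probability at least $3/4$ for large $r$. A cover by public terms has total size at least $n$. So with this probability the solver makes a call on a monochromatic set larger than $r^\rho$.

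Until such a call, the answers are independent of the coloring. Fix the solver's random choices, and consider the calls it makes when all large calls are answered with $\bot$. Each large call is monochromatic with probability at most $2^{1-r^\rho}$. So the first $2^{r^\rho-3}$ calls contain a large monochromatic one with probability at most $1/4$. Thus, for some coloring, the solver makes more than $2^{r^\rho-3}$ calls with probability at least $1/2$. As $r\le s=\tilde O(r)$, part (3) follows. ∎

### A.2 Proofs for the Term Solver

**Proof of Lemma 6.1.** We have $m\le x$ and $m=O(\sigma^\rho)$, so $c_0\sigma^\alpha m^\beta=O(B(\sigma,x))$.

Suppose that a term of size at most $\sigma$ covers $Y\subseteq R$, where $|Y|\ge x$. The sample lies in $Y$ with probability
$$\binom{|Y|}{m}\Big/\binom{|R|}{m}\ge\Big(\frac{x}{e|R|}\Big)^m.$$
Condition on this event. By (D), with probability at least $3/4$ the answer covers the sample and passes the size test. If $m=x$, it is then accepted.

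Otherwise $m=M(\sigma)\ge4$, and $c_0\sigma^\alpha m^\beta\le m/4\le m-2$. At most $2^{m-2}$ terms pass the size test. A term that covers less than half of $Y$ covers a uniform $m$-element subset of $Y$ with probability at most $2^{-m}$. So with probability at least $3/4$, no term that passes the size test and covers less than half of $Y$ covers the sample.

In both cases, one trial succeeds with probability at least $\frac12(x/(e|R|))^m$. The stated number of trials reduces the failure probability to $\delta$. ∎

**Proof of Lemma 6.2.** (1) A round that selects a term at level $\sigma$ multiplies $|R|$ by at most $1-\sigma/(4g)$. Before the last round, $|R|\ge1$. So in any stage the selected levels sum to at most $4g\ln n+g\le4g\ell$. This bounds $|Q|$. A term selected at level $\sigma$ has size $O(B(\sigma,n))=O(\sigma B(g,n)/g)$, which bounds $\operatorname{tsize}(Q)$. Each member of $H(\sigma,x)$ removes at least $x/2$ examples, which bounds the length of the list.

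(2) Consider a stage with parameter $g'\ge s$. Round the size of each leaf term $t_i$ of $p^*$ up to a power of two $\sigma_i$. Then $\sigma_i\le g'$ and $\sum_i\sigma_i\le2g'$. These terms cover $R$, so some $t_i$ covers at least $\lceil\sigma_i|R|/(2g')\rceil$ examples of $R$. By Lemma 6.1, each of the at most $n$ rounds abandons the stage with probability at most $e^{-g'}/n$. The stage therefore fails with probability at most $e^{-g'}$.

Phase 2 builds at most $ng^K$ lists, each using at most $n$ calls to `Find` with $R\ne\emptyset$. By Lemma 6.1, given $g$, some list is faulty with probability at most $e^{-g}$.

Put $y=\ln(2/\epsilon)$. Considering the first power of two that is at least $\max(s,y)$, we get $g\le2\max(s,y)$ except with probability $\epsilon/2$. The probability that $g\ge y$ and some list is faulty is also at most $\epsilon/2$. Outside these events, $S\le\max(2s,2y,y^K)$.

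(3) Blindness is immediate. Lists are built only when $n\le g^K$, and their levels are at most $g^K$. With (1), this gives $\operatorname{tsize}(P)\le\ell g^{O(1)}$. Since $\ell=O(\sqrt n)$ and $g\le S$, part (2) shows that the term solver is Occam.

Every call to `Find` has $\sigma\le g$ or $x\le g$, so $m=O(g^\rho)$. Also $|R|/x\le2g$ in Phase 1, and $|R|/x\le g^K$ in Phase 2. So each call to `Find` makes $2^{O(g^\rho\log g)}\ell$ calls to $\mathcal S_t$. There are at most $\ell g^{O(1)}$ calls to `Find` in total. ∎

**Proof of Lemma 6.3.** Write $n=S^\nu$ and $\lambda(v)=a-1+b_0v$, so that $\Lambda=S^{\lambda(\nu)}$. The function $\lambda$ is affine and increasing. Interpolating between (R1) and (R2), and between (R2) and (R3), gives
$$\lambda(v)\ge\alpha-1+\beta v+\mu v/\rho\qquad(0\le v\le\rho), \tag{3}$$
$$\lambda\big((2-z)\rho\big)\ge\rho-\frac{z}{2-\beta}\qquad(0\le z\le1). \tag{4}$$

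*Part 1.* If $\nu\le\rho$, then $1+\lambda(\nu)\ge\alpha+\beta\nu$ by (3). Otherwise $1+\lambda(\nu)\ge1+\lambda(\rho)\ge\rho$.

*Part 2.* The hypothesis is $\lambda(\nu)<1$. By (R1) this forces $\alpha<2$, so $\nu_0=3-\alpha-\beta$ is positive. We claim that $\lambda(\nu_0)\ge1$. If $\alpha+\beta<2$, this is (R4). Otherwise $\nu_0\le1\le\rho$, and (3) gives
$$\lambda(\nu_0)\ge\alpha-1+\beta\nu_0=1+(1-\beta)(\alpha+\beta-2)\ge1.$$
Hence $\nu<\nu_0$. The affine inequality $v+\alpha-1\le(2-\beta)\lambda(v)$ holds at $v=0$ and at $v=\nu_0$. It therefore holds at $v=\nu$, as required.

*Part 3.* Write $\sigma=S^u$ and $x=S^\xi$, so that $u\ge0$ and $\xi=\lambda(\nu)-(\alpha-1)u$. The hypothesis is
$$u<\min(\alpha+\beta\nu,\rho)-\lambda(\nu).$$
The desired bound is $n\min(x^\beta,\sigma^{\beta\rho})\le x^2$. It suffices to prove one of
$$(2-\beta)\xi\ge\nu,\qquad 2\xi-\beta\rho u\ge\nu,$$
and either of these also gives $x\ge1$.

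If $\nu\le\rho$, then (3) gives $u<1-\mu\nu/\rho$. Thus
$$\xi\ge\beta\nu+\alpha\mu\nu/\rho=\big(\beta+(1-\beta)\mu\big)\nu=\frac{\nu}{2-\beta}.$$

If $\nu=(2-z)\rho$ with $0\le z\le1$, put $w=z/(2-\beta)$. By (4), $u<w$ and $\xi\ge\rho-\alpha w$. Since $2\alpha+\beta\rho=(2-\beta)\rho$,
$$2\xi-\beta\rho u\ge2\rho-(2\alpha+\beta\rho)w=\nu.$$

If $\nu>2\rho$, then $\lambda(\nu)\ge\rho$ by (R3), and the hypothesis cannot hold. ∎

**Proof of Theorem 6.4.** Call the sum in the statement the *cost* of $P_t$. If $g\le\Lambda$ and $B(g,n)\le\sigma\Lambda$, take $P_t=Q$. By Lemma 6.2(1), its cost is $O(\sigma g\ell+\ell B(g,n))=O(\sigma\Lambda\ell)$.

Otherwise $\Lambda<g^\rho$. By the choice of $K$, this implies $n<g^K$ and $S<g^K$. So Phase 2 was run and, by the definition of $S$, no list is faulty.

For real $x\ge1$, let $\bar H(\sigma,x)$ be the list whose level is $\sigma$ rounded up to a power of two and whose threshold is $\lceil x\rceil$. Let it be empty if $x>n$. This list is available whenever $\sigma\le g$ or $x\le g$. It leaves fewer than $x$ of the examples covered by $t$ uncovered. Since $\sigma\le B(\sigma,x)$, its cost is $O((n/x)B(\sigma,x))$.

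*Case 1: $B(g,n)\le\sigma\Lambda$ and $\Lambda<g$.* Take $\bar H(\sigma,\Lambda)$, and add at most $\Lambda$ members of $Q$ to cover the remaining examples of $t$. The cost is
$$O\big(n\sigma^\alpha\Lambda^{\beta-1}+\Lambda\sigma+\ell B(g,n)\big).$$
Since $\Lambda<g\le S$, Lemma 6.3(2) gives $n\sigma^\alpha\Lambda^{\beta-1}\le\sigma nS^{\alpha-1}\Lambda^{\beta-1}\le\sigma\Lambda$. The cost is therefore $O(\sigma\Lambda\ell)$.

*Case 2: $B(g,n)>\sigma\Lambda$.* By Lemma 6.3(1), $B(g,n)/g\le B(S,n)/S\le\Lambda$. Hence $\sigma<g$, and all thresholds are available at this level. Since $B(S,n)\ge B(g,n)>\sigma\Lambda$, Lemma 6.3(3) applies with $x=\Lambda\sigma^{1-\alpha}$. It shows that $\bar H(\sigma,x)$ has cost $O(\sigma\Lambda)$.

The list $\bar H(\sigma,1)$ covers all examples of $t$, and its members have size $O(\sigma^\alpha)$. Adding fewer than $x$ of them completes the cover, at an extra cost of $O(x\sigma^\alpha)=O(\sigma\Lambda)$.

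In every case, the terms used have level at most $2S$ and thus size $O(S^\rho)$. ∎

### A.3 Proofs for the Unifier

**Proof of Lemma 7.1.** Let $N(w)$ be the largest number of calls to `Leaf` with budget $w$. Then $N(0)=1$. At most $2^j$ conditions have size $j$, so for $w\ge1$ induction gives
$$N(w)\le1+\sum_{j=1}^{w-1}2^{j+1}4^{w-j-1}\le1+4^w/2\le4^w.$$

Remove from $p^*$ every branch reached by no example, together with the test leading to it. This preserves the nonempty cells and does not increase the path cost. Each remaining test splits the examples that reach it, so the recursion follows the whole remaining tree. By induction from the leaves, its result is no larger than this tree with the leaf of each cell $X$ replaced by $p_X$. Every candidate of finite size covers its examples. ∎

**Proof of Lemma 7.2.** On a universe $X$, greedy weighted set cover finds a cover whose cost is at most $1+\ln|X|$ times the optimum [4]. So the selected rules cost at most $\ell C$. Each `if-then-else` node adds one grammar rule, which at most doubles this total.

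An example of $X$ reaches the term of the first selected rule whose condition holds. This includes the last rule, because the sets $X_{c_i}$ cover $X$. By the definition of a rule, that term covers the example. ∎

**Proof of Theorem 7.3.** Let $\mathtt{Leaf}(X,h)$ call $\mathcal S_t$ on $X$ independently $h$ times and return the smallest covering answer, or $\bot$ if there is none. The term solver runs $\mathtt{Search}(\alpha,\beta)$ and returns the set $P$ of leaves of the result.

Let $h\ge(1+c_0)s$, and let $s_1,s_2,\dots$ be the sizes of the leaf terms of $p^*$. By (D), with probability at least $1-s4^{-h}\ge1-2^{-h}$, each nonempty cell receives a term of size at most $c_0s_i^\alpha n^\beta$. By Lemma 7.1, the result then has size at most
$$s+c_0n^\beta\sum_is_i^\alpha\le(1+c_0)s^\alpha n^\beta\le h^\alpha n^\beta.$$
Thus, with probability at least $1-\epsilon$, the search stops at some $h=O(s+\ln(1/\epsilon))$.

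The unifier runs $\mathtt{Search}(\alpha,\beta)$ again, with $\mathtt{Leaf}(X,h)$ returning the smallest member of $P$ that covers $X$, or $\bot$ if there is none. At the value of $h$ where the term solver stopped, the same recursion yields a program at least as small. So the unifier stops no later, and its output has size at most $h^\alpha n^\beta$. This is the Occam bound with $\gamma=\alpha$. The running time follows from Lemma 7.1. ∎

**Proof of Theorem 7.4.** Let $t$ be a leaf of $p^*$ with a nonempty cell $X$, and take $P_t$ from Theorem 6.4. Since $t$ covers $X$, the condition $[t=q]$ holds on an example of $X$ exactly when $q$ covers it. So the pairs $([t=q],q)$ with $q\in P_t$ are rules whose sets cover $X$. Their total cost is $O(\operatorname{size}(t)\Lambda\ell)$, and their conditions have size $O(S^\rho)$.

Let $C$ be a sufficiently large constant and $h\ge CS$. Then `Chain` enumerates all these rules. By Lemmas 7.1 and 7.2, $\mathtt{Tree}(T,h,h)$ has size
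$$s+O(s\Lambda\ell^2)=O(S^an^{b_0}\ell^2)=O(S^an^b),$$
where the last step uses $b_0<b$. For large $C$, this is at most $h^an^b$. So the search stops at some $h\le2CS$, and its output has size $O(S^an^b)$.

By Lemma 6.2(2), with probability at least $1-\epsilon$ this size is
$$O\big(s^an^b\ln^{Ka}(1/\epsilon)\big).$$
Hence the solver is $(a,b)$-Occam.

The bound on calls follows from Lemma 6.2(2) and (3). The unifier makes $2^{O(S)}$ calls to `Chain`, each of which examines $2^{O(S^\rho)}|P|$ pairs. Together with Lemma 6.2(3), this gives the running time.

Finally, both pairs named in the theorem have $a\ge2$, $a>\alpha$, $0<b<1$ and $a+\rho b>\rho+1$. They satisfy (R1)–(R4) strictly, so they lie in the interior of $\mathcal R$. ∎
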